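# The cost of hidden slow states in on-the-fly quasi-stationarity diagnostics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel replica dynamics samples the exit from a metastable state $N$ times faster with $N$ replicas, provided the decorrelation time is known. On-the-fly diagnostics replace this knowledge by observations of a Fleming–Viot process through a collective variable, and can be misled when that variable misses a slow degree of freedom. We determine how much speed-up survives when the sampler must exclude such an error by itself. For finite-state processes with at most $n$ slow states per value of the collective variable, the answer is $N^{1/(2n-1)}$, up to a logarithmic factor. The mere possibility of a second slow state therefore reduces the speed-up to $N^{1/3}$. If the sampler may choose which configurations to clone, the answer becomes $N^{1/n}$, again up to a logarithmic factor, so the Fleming–Viot branching rule is polynomially suboptimal. The limits hold on each sufficiently metastable system with a perfect collective variable, even one started at quasi-stationarity. They are matched by two explicit diagnostics that use no prior and do not assume reversibility.

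## 1. Introduction

A Markov process trapped in a metastable state usually forgets its initial condition long before it leaves. Conditioned on survival, its law approaches a quasi-stationary distribution (QSD), from which the exit time is exponential and independent of the exit point [7]. The parallel replica method [16] uses this property to divide the waiting time among $N$ processors. Its error is well understood when a valid decorrelation time is supplied by the user [11, 15].

### 1.1 On-the-fly diagnostics

Binder, Lelièvre and Simpson [3] proposed to determine the decorrelation time during the simulation, by applying a Gelman–Rubin test to a Fleming–Viot process; see also [8]. They point out that the test can be fooled by an internal barrier.

Blassel [4] replaces this test by a neural network trained on low-dimensional surrogates. He shows that the ideal predictor controls the risk of false decorrelation on average over the training prior. Transfer to a real system requires the collective variable to capture the slow dynamics (Assumption (B1) in [4]). On a solvated dimer where this fails, the network often declares decorrelation too early. Section 5 of [4] notes that the method has no mechanism for recognizing inputs outside its training distribution.

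We ask what such a safeguard must cost. *If the collective variable may hide some slow states, how fast can any algorithm sample the exit event while keeping the bias small on every admissible system?*

### 1.2 Related work

For Markov chains without killing, stationarity detection is known to be impossible in general, and possible for a fully observed chain with a known number of states [1, 12]. Trajectory splicing [14] obtains parallel speed-up from returns to a state in which memory is lost, which corresponds to our case $n=1$. We are not aware of earlier matching bounds for exit sampling with hidden states.

Several ideas below have precedents.

- Our extrapolation lemma is an elementary discrete form of Turán's lemma for exponential sums [13]. The exponent $2n-1$ also occurs in super-resolution [2].
- The advantage of chosen cloning has the same origin as that of adaptive sampling in the most biased coin problem [6, 9]. There, the dependence on the frequency of a rare anomaly improves from quadratic to linear.
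- Conditional samples are known to help in learning hidden Markov models [10]. Repeated runs from one configuration are used to measure dynamical heterogeneity in glasses [17].

### 1.3 Contributions of this work and outline

- We prove that no sampler based on a Fleming–Viot process can guarantee its bias and achieve a speed-up larger than $N^{1/(2n-1)}$ in order of magnitude. With arbitrary cloning, the limit is $N^{1/n}$ (Theorem 3).
- We construct two diagnostics attaining these limits up to logarithmic factors (Theorem 4). Their bias is controlled on each system, and they adapt to the unknown decorrelation time and exit rate.

Section 2 sets up the problem, states the results and proves the lower bounds. Section 3 constructs the diagnostics. Section 4 discusses limitations, and Appendix A proves three technical lemmas.

## 2. Honest sampling of exit events

### 2.1 Killed Markov jump processes

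Let $X$ be a jump process with rates $\mathcal L(x,y)$ on a finite set $\mathcal X\cup\partial$, where the exit points $e\in\partial$ are absorbing. We assume that all states of $\mathcal X$ communicate and lead to $\partial$. Let $\tau$ be the exit time, $Q_t$ the killed semigroup, $\nu$ the QSD and $\lambda$ its exit rate, so that $\nu Q_t=\mathrm e^{-\lambda t}\nu$.

A *system* consists of $X$, an initial law $\eta_0$ on $\mathcal X$ and a collective variable $\xi:\mathcal X\to\mathcal Z$. The finite sets $\mathcal Z$ and $\partial$ are fixed and known. The set $\mathcal X$ and the rates are unknown.

**Conventions.** Functions carry the supremum norm $\|\cdot\|$, matrices the induced operator norm, and measures the norm $\|\cdot\|_1$. Throughout, $N\ge2$ and $\delta=N^{-2}$. Positive constants $c,C$ may change from line to line and never depend on $N$, on the lag $\theta$ below, or on the system.

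**The decorrelation time.** Let $\eta_t^x$ be the law of $X_t$ given $X_0=x$ and $\tau>t$. Set
$$t_*=\inf\Big\{t\ge0:\ \max_x\|\eta_t^x-\nu\|_1\le\delta\Big\}.$$
After time $t_*$, every conditioned law is a mixture of the $\eta^x_{t_*}$. Hence, for any initial law,
$$\|\mathrm{Law}(X_t\mid\tau>t)-\nu\|_1\le\delta\qquad(t\ge t_*).\tag{1}$$
In particular $\mathbb P_x(\tau>t_*+1/\lambda)\le \mathrm e^{-1}+\delta/2\le1/2$, and the Markov property gives
$$\max_x\mathbb E_x\tau\le2(t_*+1/\lambda).\tag{2}$$

### 2.2 Hidden states and samplers

**Definition 1 (Hidden order).** A system belongs to $\mathcal C_n(\theta,\gamma)$ if, for every $z\in\mathcal Z$, the rows of $Q_\theta$ indexed by the fiber $\xi^{-1}(z)$ form a matrix within distance $\gamma$ of a matrix of rank at most $n$.

Thus $n$ bounds the number of states per fiber that are still remembered after a lag $\theta$. The class $\mathcal C_n(\theta,\delta)$ covers the following cases.

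- Each fiber has at most $n$ points, and $\theta>0$ is arbitrary.
- There are at most $n$ slow modes: $\|Q_t(I-\Pi)\|\le C_\zeta\mathrm e^{-\zeta t}$ for a projector $\Pi$ of rank $n$, and $\theta\ge\zeta^{-1}\log(C_\zeta N^2)$.
- In the slow–fast model of [4, Section 2.6], each fiber merges at most $n$ fast blocks and the adiabatic parameter is small enough. Indeed, the rows of $Q_\theta$ become constant on blocks in the adiabatic limit.

The case $n=1$ plays the role of Assumption (B1).

**Definition 2 (Samplers).** A *cloning sampler* controls $N+1$ processors. Each can run one replica of $X$, with independent noise and at unit speed.

The sampler observes the paths of $\xi$ and the exit events. It may save the state of a replica without reading it. It may restart a processor from a saved state or from a fresh draw of $\eta_0$, finitely often in bounded time. Computation and auxiliary randomness are free. At a finite stopping time $W$, it outputs a pair $(\hat\tau,\hat e)$.

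A *Fleming–Viot sampler* is the special case in which one processor runs an independent reference replica and the other $N$ run a Fleming–Viot process. That is, they start independently from $\eta_0$, and each replica that exits is replaced by a copy of a uniformly chosen survivor. The sampler also sees the genealogy, and chooses only $W$ and its output.

For fixed $\theta$, a sampler is *$(n,\varepsilon)$-honest* if, on every system in $\mathcal C_n(\theta,\delta)$,
$$\sup_{t\ge0,\ A\subset\partial}\big|\mathbb P(\hat\tau>t,\ \hat e\in A)-\mathbb P(\tau>t,\ X_\tau\in A)\big|\le\varepsilon.\tag{3}$$

Exit bias is measured with the same distance in [4, Section 3.2]. The generalized parallel replica algorithm is a Fleming–Viot sampler for any stopping rule based on these observations, since its parallel step runs the particles until the next exit. We call $1/(\lambda\,\mathbb EW)$ the *speed-up*.

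### 2.3 Statement of main results

**Theorem 3 (Lower bounds).** *Let $n\ge1$. There are $c_n>0$ and $N_n$ such that the following holds for every $\theta>0$. Given a system in $\mathcal C_1(\theta,N^{-3})$, set*

*i) $T=c_nN^{-1/(2n-1)}/\lambda$ for Fleming–Viot samplers, with $N\ge N_n$;*

*ii) $T=10^{-5}N^{-1/n}/\lambda$ for cloning samplers, with $N\ge10$.*

*Assume that*
$$t_*\le T,\qquad\mathbb P(\tau\le T)\le2\lambda T.\tag{4}$$
*Then every $(n,1/10)$-honest sampler of the corresponding type satisfies $\mathbb P(W>T)\ge1/2$ on this system.*

**Theorem 4 (Upper bounds).** *Let $n\ge1$ and $\varepsilon\in(0,1)$. There is $C=C(n,\varepsilon,|\mathcal Z|,|\partial|)$ such that, for all $N\ge2$ and $\theta>0$, there is an $(n,\varepsilon)$-honest sampler of each type satisfying, on every system,*
$$\mathbb EW\le C\Big(\theta+t_*\log N+\frac r\lambda\Big),\qquad
r=\begin{cases}(\log N/N)^{1/(2n-1)}&\text{(Fleming–Viot)},\\[2pt] (\log^2N/N)^{1/n}&\text{(cloning)}.\end{cases}\tag{5}$$

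**Corollary 5.** *Let $\varepsilon\le1/10$. Consider a system as in Theorem 3 with $\theta+t_*\log N\le T$. The best speed-up of an $(n,\varepsilon)$-honest sampler on this system is bounded as follows.*

| Sampler | At least | At most |
|---|---|---|
| Fleming–Viot | $c\,(N/\log N)^{1/(2n-1)}$ | $C\,N^{1/(2n-1)}$ |
| Cloning | $c\,(N/\log^2N)^{1/n}$ | $C\,N^{1/n}$ |

*Proof.* Theorem 3 gives $\mathbb EW\ge T/2$, and the last term dominates in (5). ∎

A few remarks clarify these statements.

- The exponents have a simple explanation. A hidden chain of $n$ states with rates of order $\lambda$ reaches its last state by time $T$ with probability about $(\lambda T)^{n-1}$. A Fleming–Viot process records $N\lambda T$ exits, so it detects relative changes of size $(N\lambda T)^{-1/2}$ in the average exit rate. With the same budget, a cloning sampler can measure the exit rates of $N\lambda T$ individual configurations, and needs to find only one anomaly.
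- Theorem 3 concerns the most favorable systems. For example, $\xi$ may be injective and $\eta_0=\nu$. By Markov's inequality, the second condition in (4) also holds for deterministic starting points in a set of $\nu$-mass at least $1/2$.
- The constant in item ii) is absolute. If $n\ge\log N$, the speed-up is therefore bounded independently of $N$.
- If $X$ satisfies detailed balance inside $\mathcal X$, so do the competing systems in the proof. Requiring honesty only on reversible systems does not help.

### 2.4 Proof of Theorem 3

#### 2.4.1 Reduction to a twin system

Take $c_n\le10^{-5}$ and $N_n\ge 10$, and put
$$a=400n,\qquad\kappa=a\lambda,\qquad t_1=1/(20\lambda).$$
By (1) and (4), $\mathbb P(\tau>t_1)\ge(1-2\lambda T)(\mathrm e^{-1/20}-\delta)\ge0.9$.

We will construct a *twin* system in $\mathcal C_n(\theta,\delta)$, with law $\mathbb P'$, such that
$$\mathbb P'(\tau>t_1)\le0.1,\qquad\mathbb P(E)\le\mathbb P'(E)+0.1\tag{6}$$
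for every event $E$ observable by the sampler up to time $T$. Honesty on both systems then gives
$$0.8\le\mathbb P(\hat\tau>t_1)\le\mathbb P(W>T)+\mathbb P'(\hat\tau>t_1,\ W\le T)+0.1\le\mathbb P(W>T)+0.3,$$
which is the claim.

Both twins live on $\mathcal X\times\{0,\dots,n-1\}$, with collective variable $(x,b)\mapsto\xi(x)$. They are built from a Poisson *clock* $B$ of rate $\kappa$, independent of $X$. Markov's inequality applied to the time of its $n$-th tick gives
$$\mathbb P(B_{t_1}<n)\le n/(\kappa t_1)=0.05.\tag{7}$$
Let $\Gamma$ be the $n\times n$ matrix $\Gamma(b,b')=\mathbb P(b+B_\theta=b')$.

#### 2.4.2 Cloning samplers

The twin is $(X,B)$, forced to exit through a fixed point of $\partial$ when $B$ reaches $n$. Its semigroup at time $\theta$ is $Q_\theta\otimes\Gamma$, so it satisfies the rank condition of $\mathcal C_n(\theta,N^{-3})$. The first part of (6) follows from (7).

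Run the sampler on $X$ and attach a passive clock to each replica. The clock starts at zero on a fresh draw, and is saved and copied with the state. This run agrees with a run on the twin until some clock reaches $n$.

Given the run on $X$, the clock on any processor at time $t$ is Poisson with mean at most $\kappa t$. The probability of disagreement before $T$ is therefore at most
$$(N+1)\int_0^T\kappa\frac{(\kappa t)^{n-1}}{(n-1)!}\,\mathrm dt=(N+1)\frac{(\kappa T)^n}{n!}\le2\,(400\,\mathrm e\cdot10^{-5})^n<0.05.$$
This proves (6). It also covers Fleming–Viot samplers when $n=1$.

#### 2.4.3 A Doob transform for Fleming–Viot samplers

Let $n\ge2$ and $s=\kappa T$, so that $Ns^{2n-1}=(ac_n)^{2n-1}$. We choose $c_n$ small, and then $N_n$ large enough that $s\le1$, $Ns\ge1$ and $\delta\le s^n$. Until the end of this proof, constants depend on $n$ but not on $c_n$.

A forced exit could reveal itself through an unusual path of $\xi$. We avoid this by reweighting the paths of $X$ according to their exit time alone. Define
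$$w(b)=\begin{cases}1,&b<n-1,\\1+a,&b=n-1,\\0,&b\ge n,\end{cases}\qquad H(x,b)=\mathbb E_x\,w(b+B_\tau)\quad(x\in\mathcal X\cup\partial).$$
Under $\nu$, the variable $B_\tau$ is geometric, with $\mathbb P_\nu(B_\tau=i)=\mathbb P_\nu(B_\tau\ge i)/(1+a)$. Consequently
$$\nu\big(H(\cdot,b)\big)=1\qquad(b<n).\tag{8}$$
Set $q(x)=\mathbb P_x(\tau\le T)$, so that $q=1$ on $\partial$.

**Lemma 6.** *With $R=\mathrm e^{2+2a}$, we have $1/R\le H(x,b)\le R$ for $b<n$. Moreover, for $x\in\mathcal X\cup\partial$ and $t\le T$,*
$$\mathbb E|H(x,B_t)-1|\le C\big(q(x)s^{n-1}+s^n\big).\tag{9}$$

*Proof.* Clearly $H\le1+a$. For $b<n$, Jensen's inequality and (2) give $H(x,b)\ge\mathbb E_x\mathrm e^{-\kappa\tau}\ge1/R$. Next, write
$$H(x,b)-1=\mathbb E_x\big[w(b+B_\tau)-1;\ \tau\le T\big]+\mathbb E_x\big[H(X_T,b+B_T)-1;\ \tau>T\big].$$
The first integrand vanishes unless $B_T\ge n-1-b$. The first term is thus at most $a\,q(x)s^{n-1-b}$ in absolute value.

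In the second term, (1) allows us to replace the conditioned law of $X_T$ by $\nu$ at a cost of $a\delta$. By (8), what remains is at most $\mathbb P(B_T\ge n-b)\le s^{n-b}$ in absolute value.

Multiply by $\mathbb P(B_t=b)\le s^b$, sum over $b<n$, and add $\mathbb P(B_t\ge n)\le s^n$. ∎

Let $H_0=\eta_0(H(\cdot,0))$. By (4) and (9), $|H_0-1|\le Cs^n$. The twin starts at $(x,0)$ with probability $\eta_0(x)H(x,0)/H_0$ and has rates
$$(x,b)\to(y,b):\ \ \mathcal L(x,y)\frac{H(y,b)}{H(x,b)},\qquad(x,b)\to(x,b+1):\ \ \kappa\frac{H(x,b+1)}{H(x,b)}.\tag{10}$$
A jump with $y\in\partial$ is an exit through $y$. Since $H$ is harmonic for $(X,B)$, these rates leave the total jump rate out of each state unchanged.

The semigroup of the twin at time $\theta$ is $H^{-1}(Q_\theta\otimes\Gamma)H$, with $H$ acting by multiplication. It satisfies the rank-$n$ condition with tolerance $R^2N^{-3}<\delta$ for large $N$. By (1), (7) and (8),
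$$\mathbb P'(\tau>t_1)=H_0^{-1}\,\mathbb E\big[H(X_{t_1},B_{t_1});\ \tau>t_1\big]\le0.05\,(1+a\delta)/H_0\le0.06.$$

#### 2.4.4 The likelihood of a genealogy

Let $\mathcal F_t$ contain the genealogy and the full $\mathcal X$-paths of all replicas up to time $t$, together with the sampler's auxiliary randomness. It does not contain the clocks. This is at least as much as the sampler sees.

The record forms $N+1$ trees, one for each initial replica. A leaf is an exit or a replica alive at time $t$. A branch point is an instant at which a replica is copied. The reference replica gives a tree without branch points.

Given the record, run a rate-$\kappa$ Poisson clock along each tree, starting from zero and continuing independently after each branch point. Write $x_v$ and $B_v$ for the state and clock value at a vertex $v$. For tree $i$, define
$$\Lambda^i_t=\frac1{H_0}\,\mathbb E^{\rm clock}\left[\frac{\prod_{\text{leaves }v}H(x_v,B_v)}{\prod_{\text{branch points }v}H(x_v,B_v)}\right],\tag{11}$$
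where the ratio is zero if some leaf has $B_v\ge n$.

Fix a set $I$ of trees. Let their members follow the twin, and let all other replicas follow $X$ with passive clocks. Total jump rates and the uniform branching rule are the same as in the entirely passive system. The density with respect to that system is therefore the product of the initial weights and of the ratios in (10) over all jumps.

These ratios telescope along each edge, and each branch point ends one edge and starts two. Integrating out the clocks shows that the density on $\mathcal F_t$ is $\prod_{i\in I}\Lambda^i_t$. Hence each $\Lambda^i$ is a $\mathbb P$-martingale of mean one, and
$$\frac{\mathrm d\mathbb P'}{\mathrm d\mathbb P}\Big|_{\mathcal F_t}=\prod_i\Lambda^i_t.\tag{12}$$

**The trees are small.** Let $\mathcal N$ be the number of branchings by time $T$. We use the identity $\mathbb E(1-1/N)^{\mathcal N}=\mathbb P(\tau>T)$ from [5, Remark 3.8]. Set $k_0=\lceil Ns\rceil$. Since $1-(1-1/N)^{k_0}\ge k_0/(2N)$, condition (4) gives
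$$\mathbb P(\mathcal N\ge k_0)\le4N\lambda T/k_0\le0.01.$$

Let $\rho$ be the first of three times: $T$, the $k_0$-th branching, and the first time a tree has $2n$ branch points. Let $d_i$ count the branch points of tree $i$ at time $\rho$. At each of the at most $2Ns$ branchings up to $\rho$, this tree is selected with conditional probability at most $2n/(N-1)\le4n/N$. Thus
$$\mathbb P(d_i\ge d)\le(8ns)^d,\qquad\mathbb P(\rho<T)\le0.01+N(8ns)^{2n}.\tag{13}$$

**Each tree carries little information.** At time $\rho$, the ratio in (11) has at most $4n+1$ factors. Restricting to the event that no clock ticks shows that $\Lambda^i_\rho\ge c$.

The ratio differs from one by at most $R^{4n+1}\sum_v|H(x_v,B_v)-1|$. This remains true when the ratio is zero, because some leaf then has $H=0$. Lemma 6 gives
$$|\Lambda^i_\rho-1|\le C(V_is^{n-1}+s^n),\qquad V_i=\max_vq(x_v)\le1,$$
where $v$ ranges over leaves and branch points.

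Let $\tau_i$ be the first exit time of the initial replica $i$. If $d_i=0$, the strong Markov property gives $V_i=\mathbb P(\tau_i\le\rho+T\mid\mathcal F_\rho)$. By (1), (4) and (13),
$$\mathbb EV_i^2\le\mathbb P(d_i\ge1)+\mathbb P(\tau\le2T)\le8ns+3\lambda T+\delta\le Cs.$$
Therefore $\mathbb E(\Lambda^i_\rho-1)^2\le Cs^{2n-1}$.

Now use (12), optional stopping and the inequality $u-1-\log u\le(u-1)^2/u$. The relative entropy on $\mathcal F_\rho$ satisfies
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\sum_i\mathbb E\big[\Lambda^i_\rho-1-\log\Lambda^i_\rho\big]\le CNs^{2n-1}.$$
For $E\in\mathcal F_T$, the event $E\cap\{\rho=T\}$ belongs to $\mathcal F_\rho$. Pinsker's inequality and (13) yield
$$\mathbb P(E)\le\mathbb P'(E)+C\sqrt{Ns^{2n-1}}+0.01+CNs^{2n}\le\mathbb P'(E)+0.05$$
once $c_n$ is small enough.

#### 2.4.5 Irreducibility and reversibility

So far the clocks only increase, so the twins are not irreducible. Add jumps $(x,b)\to(x,b-1)$ at rate $\omega H(x,b-1)/H(x,b)$, taking $H\equiv1$ for the first twin.

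As $\omega\downarrow0$, the semigroup converges. The probability that any processor makes such a jump before $T$ is at most $(N+1)T\omega R^2$, whatever the sampler. All our estimates have slack, so (6) and membership in $\mathcal C_n(\theta,\delta)$ hold for small $\omega>0$.

If $X$ satisfies detailed balance for a measure $m$, the twin does so for $m(x)(\kappa/\omega)^bH(x,b)^2$. This completes the proof of Theorem 3. ∎

## 3. Two honest on-the-fly diagnostics

Both diagnostics check that the exit probabilities stay constant over $n$ consecutive time windows, accurately enough to extrapolate to the whole lifetime. The first checks this on average over replicas, and the second on individual configurations.

Fix $\alpha=\varepsilon/30$ and $\ell=\log N/N$, and let $r$ be as in (5). We choose a small constant $\beta$, then a large constant $C_*$, and finally take $N$ large. In particular $\ell\le r^n\le r\le1$. Constants multiplying explicit powers of $\beta$ or $C_*$ do not depend on these two parameters.

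### 3.1 Cycles and certificates

Fix a lag $T\in\mathcal T=\{\theta,2\theta,4\theta,\dots\}$ and a value $z\in\mathcal Z$. A *cycle* runs the process for a time $T$, and then waits at most $\alpha T$ for it to lie in $\xi^{-1}(z)$. If it does, the cycle succeeds and the next one starts immediately. Otherwise the cycle fails. A failure has mark $e\in\partial$ if the process has exited through $e$, and mark $\dagger$ if it is still alive.

Number the cycles from zero. Let $Y_j$ be the state at the start of cycle $j$, let $G$ be the index of the first failure, and let $M$ be its mark. Then
$$M\ne\dagger\quad\Longrightarrow\quad X_\tau=M,\qquad GT\le\tau\le(G+1)(1+\alpha)T.\tag{14}$$

The killed chain $(Y_j)$ has kernel $K=Q_TU$. Here $U(x,y)$ is the probability, starting from $x$, that the first visit to the fiber occurs by time $\alpha T$ and at $y$. Let $k_e(x)$ be the probability that a cycle started at $x$ fails with mark $e$. Set
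$$\mu_j=\eta_0K^j,\qquad S_j=\mu_j(1)=\mathbb P(G\ge j).$$
Then $\mu_j(k_e)=\mathbb P(G=j,M=e)$. Sums over $e$ run over $\partial\cup\{\dagger\}$ unless otherwise indicated.

A *certificate* is a triple $(T,z,p)$, where $p_e\ge0$, $p_\dagger=0$ and $|p|=\sum_ep_e\in(0,\alpha]$. Put $J=3+\lceil|p|^{-1}\log(1/\alpha)\rceil$. The certificate is *sound* if
$$\mathbb P(G\le2,\ M=\dagger)\le\alpha,\qquad\sum_{j=3}^J\sum_e|\mu_j(k_e-p_e)|\le\alpha.\tag{15}$$

The next three lemmas are proved in Appendix A. Only the first uses the hidden order.

**Lemma 7 (Extrapolation).** *Let the system belong to $\mathcal C_n(\theta,\delta)$, and suppose $|p|^n\ge\ell$. For every $f$ with $\|f\|\le2$,*
$$\sum_{j=2}^J|\mu_j(f)|\le\frac C{|p|^n}\max_{2\le j\le n+1}|\mu_j(f)|+\frac C{\log^2N}.$$

**Lemma 8 (Exit law).** *If $(T,z,p)$ is sound and $\pi=p/|p|$, then for $t\ge4T$ and $A\subset\partial$,*
$$\big|\mathbb P(\tau>t,\ X_\tau\in A)-S_3\,\pi(A)\,\mathrm e^{-|p|t/T}\big|\le13\alpha.$$

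**Lemma 9 (A good lag).** *Let $T_0=\theta+t_*\log N+r/\lambda$. There is $C$, depending on $C_*$, such that every system has one of two properties. Either $\mathbb E\tau\le CT_0$, or there is a certificate $(T,z,p^*)$ with $\mathbb E[\tau\wedge T]\le CT_0$ and*
$$\|k_\dagger\|\le\delta,\qquad\Big\|\sum_e|K(k_e-p_e^*)|\Big\|\le3\delta,\qquad|p^*|\le\frac\alpha2,\qquad S_1|p^*|\ge C_*r.\tag{16}$$

In the second case we call $(T,z)$ a *good pair*.

**Concentration.** Let $\hat g$ be the frequency of an event of probability $g$ in $m$ independent trials. The Bernoulli relative entropy is at least the squared difference of the square roots. Chernoff's bound therefore gives $|\sqrt{\hat g}-\sqrt g|\le2\sqrt{\log N/m}$ with probability at least $1-2N^{-4}$. On that event,
$$|\hat g-g|\le4\sqrt{\frac{(g\wedge\hat g)\log N}m}+\frac{4\log N}m.\tag{17}$$

**The pilot estimate.** Follow $N$ independent replicas from $\eta_0$ through cycles $0,\dots,n+1$. Let $\hat F_{j,e}$ and $\hat S_j$ be the frequencies of $\{G=j,M=e\}$ and $\{G\ge j\}$. Set $\hat p_e=\hat F_{1,e}/\hat S_1$ for $e\in\partial$, with $0/0=0$, and $\hat p_\dagger=0$. Both diagnostics require
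$$|\hat p|\le\alpha,\qquad\hat S_1|\hat p|\ge r/\beta^2.\tag{18}$$
By (14), this forces at least two pilot replicas to exit during $[T,4T)$. The probabilities $\varphi_T=\mathbb P(T\le\tau<4T)$ satisfy
$$\sum_{T\in\mathcal T}\varphi_T\le2,\tag{19}$$
which will let us sum errors over infinitely many lags.

At a good pair, put $y=S_1|p^*|\ge C_*r\ge C_*\ell$. For $j\ge1$, (16) gives $|\mu_j(k_e)-p_e^*S_j|\le3\delta$, and hence $\mu_j(k_e)\le2y$. By (17), with probability at least $1-CN^{-4}$,
$$\hat S_1\ge S_1/2,\qquad|\hat F_{j,e}-p_e^*\hat S_j|\le\Delta:=C\sqrt{\ell y}\quad(1\le j\le n+1,\ e\in\partial),\tag{20}$$
where the constant in $\Delta$ is absolute. Taking $j=1$ gives $|\hat p_e-p_e^*|\le C|p^*|/\sqrt{C_*}$. For large $C_*$, the event (20) therefore implies both (18) and
$$\sum_e|\hat p_e-p_e^*|\le\beta|\hat p|/4.\tag{21}$$

### 3.2 The counting diagnostic

In a Fleming–Viot process, the paths of the $N$ initial replicas up to their first exits are independent copies of $X$. We use these paths as the pilot for every pair $(T,z)$.

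At time $2(n+2)T$, the diagnostic accepts $(T,z,\hat p)$ if (18) holds, no mark $\dagger$ appears in the pilot, and
$$|\hat F_{j,e}-\hat p_e\hat S_j|\le\beta|\hat p|^n\qquad(2\le j\le n+1,\ e\in\partial).\tag{22}$$

**Proposition 10.** *With $r=\ell^{1/(2n-1)}$, the counting diagnostic has the following properties.*

*i) On $\mathcal C_n(\theta,\delta)$, it ever accepts an unsound certificate with probability at most $C/N$.*

*ii) On any system, it accepts at a given good pair with probability at least $1-C/N$.*

*Proof.* Suppose that the diagnostic accepts at $(T,z)$ and that (17) holds for all pilot frequencies. By (18), $\ell\le\beta^2|\hat p|^{2n-1}$. By (22), $\hat F_{j,e}\le2|\hat p|$ for $2\le j\le n+1$. For these $j$ and every mark $e$, it follows that
$$|\mu_j(k_e-\hat p_e)|\le\beta|\hat p|^n+C\sqrt{\ell|\hat p|}+C\ell\le C\beta|\hat p|^n.$$
Lemma 7 bounds the double sum in (15) by $C\beta+C/\log^2N\le\alpha$. Also $\mathbb P(G\le2,M=\dagger)\le12\ell\le\alpha$. The certificate is therefore sound.

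An unsound acceptance thus requires both a failure of (17) and two pilot exits in $[T,4T)$. Its probability is at most
$$\min\{CN^{-4},(N\varphi_T)^2\}\le C\varphi_T/N.$$
Summing over $z$ and using (19) proves i).

At a good pair, a mark $\dagger$ appears with probability at most $N(n+2)\delta$. On the event (20), condition (18) holds and the left side of (22) is at most $2\Delta$. Since $\ell\le y^{2n-1}/C_*$ and $y\le|p^*|\le2|\hat p|$,
$$2\Delta\le Cy^n/\sqrt{C_*}\le\beta|\hat p|^n.$$
This proves ii). ∎

### 3.3 The replay diagnostic

The cloning sampler tests the pairs $(T,z)$ one after another, in order of increasing $T$, with fresh replicas each time.

1. **Pilot.** Compute $\hat p$, and reject unless (18) holds.
2. **Selection.** Follow $m=\lceil N/\log N\rceil$ new replicas through cycles $0,\dots,n+2$, saving the states $Y_j$. Reject if one has $G\le2$ and $M=\dagger$. For each replica and each $2\le j\le\min(G,n+1)$, select $Y_j$ if $G=j+1$, or if an independent coin of bias $|\hat p|$ shows heads. Reject if more than $6nm|\hat p|$ states are selected.
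3. **Replay.** From each selected state $x$, run $m'=\lceil\beta^{-3}\log N/|\hat p|\rceil$ clones for two cycles, and compute their frequencies $\hat F^x_{1,e}$ and $\hat S^x_1$. Accept $(T,z,\hat p)$ if every selected state satisfies
$$\hat D(x):=\sum_e|\hat F^x_{1,e}-\hat p_e\hat S^x_1|\le\beta|\hat p|.$$

Selecting states that precede a failure finds rare configurations with a high exit rate. The coin finds those with a low exit rate.

Since $m|\hat p|m'\le CN$, a test uses at most $CN$ runs of length at most $CT$. We give it a fixed slot of length $CT\ge4T$. As the lags double, the test at $(T,z)$ ends at a deterministic time between $4T$ and $CT$.

**Proposition 11.** *With $r=(\log^2N/N)^{1/n}$, the replay diagnostic has properties i) and ii) of Proposition 10.*

*Proof.* Condition on a pilot satisfying (18), and define
$$D=\sum_e|K(k_e-\hat p_e)|,\qquad u=\sum_eKk_e.$$
The frequencies $\hat F^x_{1,e}$ and $\hat S^x_1$ have means $Kk_e(x)$ and $K1(x)$. If $D(x)$ or $\hat D(x)$ is at most $\beta|\hat p|$, then $\hat F^x_{1,e}\wedge Kk_e(x)\le2|\hat p|$ for all $e$. By (17), each replay satisfies, with probability at least $1-CN^{-4}$,
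$$D(x)\wedge\hat D(x)\le\beta|\hat p|\quad\Longrightarrow\quad|\hat D(x)-D(x)|\le C\beta^{3/2}|\hat p|\le\beta|\hat p|/2.\tag{23}$$

*Proof of i).* Call $x$ *bad* if $D(x)>2\beta|\hat p|$, and set $f=(u+|\hat p|)\mathbf 1_{\rm bad}$. Then $\|f\|\le2$ and $D\le2\beta|\hat p|+f$. Suppose first that
$$\max_{2\le j\le n+1}\mu_j(f)\le4\log N/m.\tag{24}$$
The right side is at most $4r^n\le4\beta|\hat p|^n$. Lemma 7 then gives
$$\sum_{j=3}^J\sum_e|\mu_j(k_e-\hat p_e)|\le\sum_{j=2}^{J-1}\mu_j(D)\le2\beta|\hat p|J+C\beta+\frac C{\log^2N}\le\alpha.$$
If the certificate is unsound, it follows that either $\mathbb P(G\le2,M=\dagger)>\alpha$ or (24) fails.

In the first case, step 2 rejects except with probability $(1-\alpha)^m\le N^{-2}$.

In the second case, fix $j$ violating (24). Given $Y_j=x$, the selection probability is at least $\max(u(x),|\hat p|)\ge(u(x)+|\hat p|)/2$. A bad state is therefore selected except with probability $\exp(-m\mu_j(f)/2)\le N^{-2}$. By (23), the first such state passes its replay with probability at most $CN^{-4}$.

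The pilot satisfies (18) with probability at most $N\varphi_T$. An unsound acceptance at $(T,z)$ thus has probability at most $C\varphi_T/N$, and (19) proves i).

*Proof of ii).* At a good pair, work on the event (20). By (16) and (21),
$$D\le3\delta+\beta|\hat p|/4\le\beta|\hat p|/2$$
everywhere. In particular $u\le2|\hat p|$.

For each $j$, the number of selected states is binomial with mean at most $3m|\hat p|$. It exceeds $6m|\hat p|$ with probability at most $\mathrm e^{-m|\hat p|}\le N^{-2}$, because $m|\hat p|\ge\beta^{-2}\log N$. Rejection through a mark $\dagger$ has probability at most $3m\delta$. Finally, by (23), all of the at most $nm$ replays pass except with probability $CN^{-3}$. ∎

### 3.4 Proof of Theorem 4

For bounded $N$, output the exit of the reference replica. There is no bias, and (2) gives (5).

For large $N$, run either diagnostic alongside the independent reference replica, whose exit time we denote by $\tau_{\rm ref}$. Let $W'$ be the time of the first acceptance, possibly infinite, and let $(T,z,\hat p)$ be the accepted certificate, with ties broken in a fixed order. Stop at $W=\tau_{\rm ref}\wedge W'$.

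If $\tau_{\rm ref}\le W'$, output the reference exit event. Otherwise, output $W'$ plus an exponential time of rate $|\hat p|/T$, and an independent exit point of law $\pi=\hat p/|\hat p|$.

**Bias.** Condition on the run of the diagnostic. If it never accepts, the output is exact. Suppose that it first accepts a sound certificate, and recall that $W'\ge4T$. For $t\ge W'$, the output has tail probability
$$\mathbb P(\tau>W')\,\mathrm e^{-|\hat p|(t-W')/T}\pi(A).$$
Lemma 8, applied at $(W',\partial)$ and at $(t,A)$, shows that this is within $26\alpha$ of $\mathbb P(\tau>t,X_\tau\in A)$. For $t<W'$, the error equals the error at $W'$. By property i), the total bias on $\mathcal C_n(\theta,\delta)$ is at most $26\alpha+C/N\le\varepsilon$.

**Running time.** In the first case of Lemma 9, $\mathbb EW\le\mathbb E\tau\le CT_0$. In the second, property ii) gives $\mathbb P(W'>CT)\le C/N$ for the good lag $T$. By independence of the reference replica and (2),
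$$\mathbb EW\le C\,\mathbb E[\tau\wedge T]+\frac CN\,\mathbb E\tau\le CT_0.$$
This is (5). ∎

## 4. Discussion and perspectives

The results have two consequences for the design of diagnostics.

- *Slowness cannot be checked cheaply.* By (6), a system as in Theorem 3 has a twin with one hidden binary variable and a very different exit law. Their Fleming–Viot records are nearly indistinguishable up to a time of order $N^{-1/3}/\lambda$. This applies to the Gelman–Rubin test, to learned diagnostics, and to any out-of-distribution alarm based on the same traces. Larger speed-ups must rest on information from outside the simulation, such as the prior of [4].
- *The branching rule matters.* Uniform resampling is suited to approximating the conditioned law. To detect hidden states, it is polynomially better to replay selected configurations. For $n=2$, this raises the speed-up from $N^{1/3}$ to $N^{1/2}$, up to logarithms.

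Several questions remain.

- *Logarithms and constants.* We do not know whether the logarithmic factors in Corollary 5 are necessary. The constants have not been optimized, and the diagnostics have not been tested numerically.
- *Known exit mechanisms.* The twin of Section 2.4.2 can exit from any configuration. If exits are known to follow visible transition paths, splitting methods might exceed $N^{1/n}$. This does not affect the Fleming–Viot bound, whose twin has the same path law as $X$ given the exit time, in the limit $\omega\downarrow0$.
- *Diffusions.* The fibers of a continuous collective variable would have to be replaced by bins or level sets, with a corresponding version of Definition 1. We have treated only finite state spaces.
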